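# ProbeOGD: Minimax Regret for Safe Online Convex Optimization with Noisy Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In safe online convex optimization, a learner faces adversarial losses and must satisfy unknown constraints in every round. Regret of order $\sqrt T$ is known for linear constraints with noisy feedback and for convex constraints with exact feedback. We study convex constraints whose values and gradients are both noisy. For one constraint, we prove that the dimension-free minimax regret is $\widetilde\Theta(T^{3/5})$. For $m\le T^{1/4}$ constraints, it is
$$\widetilde\Theta\big(T^{3/5}+m^{1/6}T^{7/12}\big).$$
Thus square-root regret is impossible, and the number of constraints begins to matter at $m=T^{1/10}$. The upper bound is attained with high probability by ProbeOGD, a polynomial-time method that spends rounds on estimation only when a statistical safety test fails. The lower bound holds even for smooth constraints and linear losses fixed in advance.

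## 1. Introduction

Online convex optimization (Zinkevich, 2003) is a standard model of repeated decisions under changing costs. Its classical algorithms project onto a known feasible set. In applications such as controller tuning, however, feasibility depends on physical quantities that can be measured only at the chosen action, and only with noise. A single infeasible action may be unacceptable. The learner must then locate the boundary of the feasible set from the inside while it follows the losses.

Two cases are well understood. With exact values and subgradients of a convex constraint, $O(\sqrt T)$ regret is possible without any violation (Hutchinson and Alizadeh, 2025). With noisy values of linear constraints in $\mathbb R^d$, the regret is $\widetilde O(d\sqrt T)$ (Hutchinson, Chen and Alizadeh, 2024). These results leave open whether the square-root rate survives when noise and nonlinearity occur together, and what replaces it if it does not.

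Neither approach extends directly. Certifying a safety margin $e$ from noisy values takes about $e^{-2}$ observations, and the losses can move the best action before these are collected. For a linear constraint, old observations still determine the value at the new action. For a convex constraint they give lower bounds there, whereas safety requires an upper bound.

### 1.1 Contributions

We determine the minimax regret, up to logarithmic factors, for every $m\le T^{1/4}$.

1. We give an algorithm that, with high probability, never violates a constraint and has regret $\widetilde O(T^{3/5}+m^{1/6}T^{7/12})$. The bound does not depend on the dimension. It allows nonsmooth constraints and adaptively chosen losses.
2. We prove a matching lower bound. Already one smooth convex constraint forces regret $\Omega(T^{3/5})$.

The main new device couples estimation with optimization. We bound the change in a constraint by sampling gradients very close to the current action. This is cheap, but it overestimates the change. A correction to the gradient descent update then produces negative regret that pays for the overestimate.

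**Scope of the results.** Minimax rates are taken over all dimensions, for a constant safety margin at the initial point. The lower bound uses dimension $O(\sqrt T)$ and noise whose distribution depends on the action.

## 2. Related Work

### 2.1 Online Learning with Unknown Constraints

Mahdavi, Jin and Yang (2012) and Yu, Neely and Wei (2017) control cumulative violation, which permits unsafe rounds. Aggarwal (2026) studies violation measures under noisy constraint values. For safety in every round, Chaudhary and Kalathil (2022) obtained $\widetilde O(dT^{2/3})$ regret with noisy linear constraints. Hutchinson, Chen and Alizadeh (2024) improved this by scaling an optimistic action toward a known safe point, a step we also use. Hutchinson and Alizadeh (2024, 2025) treat nonlinear constraints with exact feedback. Sridharan and Yoo (2024) allow general constraint classes, with guarantees that depend on an online regression oracle and on the complexity of the class.

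### 2.2 Safe Stochastic Optimization

For a fixed smooth convex objective, safe methods reach accuracy $\varepsilon$ with $\widetilde O(\varepsilon^{-6})$ samples (Usmanova et al., 2024), or $\widetilde O(\varepsilon^{-4})$ samples for one constraint (Usmanova and Levy, 2025). The latter authors note that their nested loops make an online extension harder. Our feedback model is a bounded-noise version of their first-order oracle.

### 2.3 Techniques

Sampling until the error is a fixed fraction of the quantity of interest is the principle behind the norm test of Byrd et al. (2012). Here that quantity is the safety margin. We telescope across scales as in multilevel Monte Carlo (Giles, 2008). We estimate function differences by gradients at random points of a segment, as do Cutkosky, Mehta and Orabona (2023). We weight constraints by the fixed-share rule of Herbster and Warmuth (1998), and Lemma 8 uses a Rademacher–Menshov dyadic decomposition. The lower bound hides a chain of directions, in the tradition of Nemirovski and Yudin (1983) and Arjevani et al. (2023).

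## 3. Problem Formulation

### 3.1 Notation

We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $\Pi_{\mathcal X}$ for projection onto $\mathcal X$. Intervals of indices consist of integers. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants.

### 3.2 Problem Setting

The learner knows a closed convex set $\mathcal X\subset\mathbb R^d$ of diameter at most $1$ with $0\in\mathcal X$, a horizon $T\ge2$, and a margin $\beta\in(0,1]$. The constraints $g^1,\dots,g^m:\mathcal X\to\mathbb R$ are unknown and convex, with $g^a(0)\le-\beta$. We write $\nabla g^a$ for a fixed measurable choice of subgradient.

In round $t$, the learner plays $x_t\in\mathcal X$ and an adversary chooses a convex loss $f_t$. The learner observes $c_t\in\partial f_t(x_t)$ with $\|c_t\|\le1$. For every $a\in[m]$, it also observes $(F^a,G^a)$ with $|F^a|\le1$, $\|G^a\|\le1$, and
$$\mathbb E[F^a\mid\text{past},x_t]=g^a(x_t),\qquad \mathbb E[G^a\mid\text{past},x_t]=\nabla g^a(x_t).$$
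In particular, $|g^a|\le1$ and $g^a$ is $1$-Lipschitz.

A point is *feasible* if it satisfies $g^a\le0$ for all $a$. A run is *safe* if every $x_t$ is feasible. The regret is
$$\mathrm{Reg}_T=\sup_{u\text{ feasible}}\ \sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$

## 4. Adaptive Safety Tests

### 4.1 Shallow Probes

A gradient at a uniform point of the segment from $y$ to $y-\Delta$ gives an unbiased estimate of the change in a function along that segment. Playing such a point can cost $\|\Delta\|$ in regret. We sample only the first $\phi$ fraction of the segment.

**Proposition 1.** *Let $h$ be convex and Lipschitz on $\mathcal X$, let $y,y-\Delta\in\mathcal X$ and $\phi\in(0,1]$, and let $\zeta$ be uniform on $[0,1]$. Then $\mu=\mathbb E\langle\nabla h(y-\zeta\phi\Delta),\Delta\rangle$ satisfies*
$$\mu\ge h(y)-h(y-\Delta).$$
*If $h\ge0$, then also $\mu\le h(y)/\phi$.*

*Proof.* Integration along the segment gives $\mu=(h(y)-h(y-\phi\Delta))/\phi$. The first claim follows from convexity and the second from $h(y-\phi\Delta)\ge0$. ∎

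We apply this to the gap between a constraint and an affine lower model of it.

### 4.2 Monitors

Fix a failure probability $\delta\in(0,1)$ and a sufficiently large universal constant $C_0$. Put $L=C_0\log(2mT/(\beta\delta))$.

A *monitor* has a scale $s\in(0,1]$ and tolerance $e=\beta s/4$. Let $\theta$ be the largest power of $1/2$ with $\theta\le e/(C_0L^3)$, and set
$$\tau=\theta^{-2}=2^J,\qquad n=\max\{\tau^{1/4},(m^2\tau)^{1/5},m\},\qquad \phi=\max\{n^{-1/2},m/n\},$$
$$B=\frac n\theta,\qquad \gamma=\frac1{4\tau},\qquad Q=\frac{32L\tau}{\phi},\qquad \kappa=C_0L^3B.$$
These choices give
$$\phi\le1,\qquad \phi^{-2}\le n,\qquad m/\phi\le n,\qquad \phi^2\tau\le n^3.\tag{1}$$

A monitor counts its own *steps* and groups them into *epochs* of $2\tau$ steps. Step $i$ begins by playing a supplied point $y_i$ and observing $(F_i^a,G_i^a)_{a\in[m]}$. We put $y_i=0$ for $i\le0$.

**Affine models.** For $r\le i$, define
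$$\hat\ell^a_{r,i}(x)=\frac1{i-r+1}\sum_{t=r}^i\big(F_t^a+\langle G_t^a,x-y_t\rangle\big),\qquad \hat\Lambda_i^a=\sum_{r=1}^iM^a_{r,i}\,\hat\ell^a_{r,i},$$
with masses $M^a_{r,i}\in[0,\gamma]$ specified below and $\hat\Lambda^a_0=0$.

Suppose $i_0$ steps precede the current epoch. Constraint $a$ is *ready* in this epoch if $\sum_rM^a_{r,i_0}=1$. In that case its *frozen model* for the epoch is
$$\hat\ell^a=\frac{\sum_{r\le i_0-2\tau}M^a_{r,i_0}\,\hat\ell^a_{r,i_0}}{\sum_{r\le i_0-2\tau}M^a_{r,i_0}}.\tag{2}$$
The denominator is at least $1-2\tau\gamma=1/2$.

**Probes.** For $0\le j<J$, let $\Delta_{i,j}=y_i-y_{i-2^j}$. Call $(i,j)$ *eligible* if $\|\Delta_{i,j}\|\le2^j/(2B)$. For each eligible pair, independently with probability $1/n$, step $i$ spends one more round playing
$$y_i-\zeta\phi\Delta_{i,j},\qquad \zeta\sim\mathrm{Unif}[0,1].$$
If this probe returns gradients $G^a$, set $Z^a_{i,j}=n\langle G^a-\nabla\hat\ell^a,\Delta_{i,j}\rangle$. If no probe is made, set $Z^a_{i,j}=0$. At the top scale, set $Z^a_{i,J}=F^a_i-\hat\ell^a(y_i)$. For a constraint that is not ready, all $Z^a_{i,j}$ are $0$.

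**Confidence bounds.** Let $\lambda_j=1/(\theta2^j)$ for $0\le j\le J$, and put
$$(\omega_j,v_{i,j})=\big(2^{-j-1},\,4n\|\Delta_{i,j}\|^2\big)\quad(j<J),\qquad(\omega_J,v_{i,J})=(2^{-J},9).$$
With $I_j(i)=(i-2^j,i]$, define
$$U_i^a=\sum_{j=0}^J\omega_j\Big[\sum_{r\in I_j(i)}\big(Z^a_{r,j}+\lambda_jv_{r,j}\big)+\frac L{\lambda_j}\Big].\tag{3}$$
This will be an upper bound on $g^a(y_i)-\hat\ell^a(y_i)$.

**The test.** Suppose $i$ steps have been taken. Given a point $y$ and a set $\mathcal A\subset[m]$, the monitor checks the following conditions in order. Readiness and frozen models refer to the epoch of step $i+1$.

1. *Enrollment of $a$:* some $a\in\mathcal A$ is not ready.
2. *Warm-up:* fewer than $\tau$ steps of this epoch have been taken.
3. *Gap:* $U_i^a+2\|y-y_i\|>e$ for some ready $a$.
4. *Cut for $a$:* $\hat\ell^a(y)>-2e$ for some ready $a$.

If none holds, the monitor *accepts* and its state is unchanged. Otherwise it *rejects* and takes a step at $y_{i+1}=y$. The step is labelled by the first condition that holds and, where relevant, by the smallest such $a$.

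**Masses.** Each scale $j$ keeps a distribution on $[m]$, initially uniform and updated by
$$\pi^a_{i+1,j}=\Big(1-\frac1T\Big)\frac{\pi^a_{i,j}\exp(\lambda_jZ^a_{i,j})}{\sum_{a'}\pi^{a'}_{i,j}\exp(\lambda_jZ^{a'}_{i,j})}+\frac1{mT}.\tag{4}$$
Let $\pi_i^a=\frac1{J+1}\sum_j\pi^a_{i,j}$. At step $i$ the masses change as follows.

- If $a$ is ready, then $M^a_{i,i}=\gamma\pi_i^a$ and $M^a_{r,i}=(1-\gamma\pi_i^a)M^a_{r,i-1}$ for $r<i$.
- Otherwise the old masses are unchanged. We set $M^a_{i,i}=\gamma$ if the step enrolls $a$ and the total mass of $a$ is below $1$, and $M^a_{i,i}=0$ if not.

The total mass of a constraint never exceeds $1$, and $\sum_aM^a_{i,i}\le2\gamma$.

**Correction.** Step $i$ returns
$$q_i=Q\sum_{a=1}^m\big(\nabla\hat\Lambda_i^a-\nabla\hat\Lambda^a_{i-1}\big)+\kappa\sum_{j\ge0:\ 2^j\mid i}(y_i-y_{i-2^j})+G_i^{\rm cut},\tag{5}$$
where $G_i^{\rm cut}=G_i^a$ if the step is a cut for $a$, and $G_i^{\rm cut}=0$ otherwise. The three terms pay, respectively, for the bias of shallow probes, for movement, and for cuts.

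### 4.3 Online Gradient Descent with Adaptive Safety Tests

Let
$$s_\star=T^{-2/5}+m^{1/6}T^{-5/12}+\sqrt{m/T}.$$
If $s_\star\ge1$, always play $0$. Otherwise put $s_k=(1-\beta/4)^k$, and let $\bar k$ be the first index with $s_{\bar k}\le s_\star$. We run one monitor at each scale $s_k$, $0\le k<\bar k$, and index its parameters by $k$. Note that $s_k-s_{k+1}=e_k$. Set
$$W=16L/\beta,\qquad \eta=\big(WC_0L\max_k\kappa_k\big)^{-1}.$$

> **Algorithm 1 (ProbeOGD).** Start from $z=0$. Repeat the following *stage* until $T$ rounds have been played.
>
> 1. Set $\mathcal A=[m]$ and $q=0$.
> 2. For $k=0,\dots,\bar k-1$, give $y=(1-s_k)z$ and $\mathcal A$ to monitor $k$.
>    - If it accepts, remove from $\mathcal A$ every $a$ with $\hat\ell^a(y)<-2s_k$.
>    - If it rejects, let it take its step, set $q$ to $(1-s_k)$ times the vector (5), and go to line 4.
> 3. Play $(1-s_{\bar k})z$.
> 4. Let $c$ be the sum of the loss subgradients observed in this stage. Update $z\leftarrow\Pi_{\mathcal X}\big(z-\eta(c+Wq)\big)$.

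The method uses at most one projection per round and $\mathrm{poly}(d,m,T,L/\beta)$ further operations.

## 5. Regret Analysis

**Comparison with existing rates.** Table 1 lists guarantees that require safety in every round. The feedback differs between rows. In particular, the results for linear constraints do not use constraint gradients.

| Work | Constraints | Constraint feedback | Regret |
|---|---|---|---|
| Chaudhary and Kalathil (2022) | linear | noisy values | $\widetilde O(dT^{2/3})$ |
| Hutchinson, Chen and Alizadeh (2024) | linear | noisy values | $\widetilde O(d\sqrt T)$ |
| Hutchinson and Alizadeh (2025) | convex | exact first-order | $O(\sqrt T)$ |
| This paper | convex, $m\le T^{1/10}$ | noisy first-order | $\widetilde\Theta(T^{3/5})$ |
| This paper | convex, $T^{1/10}\le m\le T^{1/4}$ | noisy first-order | $\widetilde\Theta(m^{1/6}T^{7/12})$ |

*Table 1: Regret of safe online convex optimization.*

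### 5.1 Regret Bounds

**Theorem 2 (Upper bound).** *In the setting of Section 3.2, with probability at least $1-\delta$, ProbeOGD is safe and*
$$\mathrm{Reg}_T\lesssim\beta^{-5}\log^{11}\!\Big(\frac{2mT}{\beta\delta}\Big)\Big(T^{3/5}+m^{1/6}T^{7/12}+\sqrt{mT}\Big).$$

For $m\le T^{1/4}$, the third term is at most the second. The first two terms are both necessary.

**Theorem 3 (Lower bound).** *There are constants $c,T_0>0$ such that, for $T\ge T_0$ and $1\le m\le T^{1/4}$, some domain of dimension $O(\sqrt T)$ has the following property. Suppose a possibly randomized learner is safe with probability at least $9/10$ on every instance with $\beta=1/12$. Then on some such instance, with probability at least $1/2$,*
$$\mathrm{Reg}_T\ge c\big(T^{3/5}+m^{1/6}T^{7/12}\big).$$
*This instance has $1$-smooth constraints and linear losses fixed in advance. Its regret is always nonnegative, so the same rate holds in expectation.*

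### 5.2 Outlines of Proofs

*Theorem 2.* Acceptance by one monitor certifies the point given to the next, which proves safety.

For the regret, ignore logarithms and $\beta$. Each step of a monitor costs about $e$. A gap step requires substantial movement or a substantial gap between a constraint and its model. In either case, and also for a cut, the corrections (5) repay the cost in the gradient descent inequality. What remains is a one-time charge
$$B\approx e^{-3/2}+m^{2/5}e^{-7/5}+m/e.$$
Probes cannot be made arbitrarily shallow: noise in the correction requires $\phi\ge n^{-1/2}$, and initializing $m$ models requires $\phi\ge m/n$. Balancing $B$ against the cost $eT$ of the final margin gives the theorem.

*Theorem 3.* In each of $K$ phases, the loss rewards a move of length $K^{-1/2}$ in a new direction. A constraint might have risen by $\varepsilon\approx\sqrt{K/T}$ during this move, which values alone cannot reveal within a phase. Gradients reveal it only if the learner retreats by a fraction $\phi$ of the move. A safe learner must therefore keep a margin or pay for retreating. Two ways of making the constraints convex allow $\phi\approx K^{-1/2}$ and $\phi\approx m/K$, and these give the two terms.

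## 6. Concluding Remarks

Noise and nonlinearity together raise the minimax regret of safe online convex optimization from $\sqrt T$ to $T^{3/5}$. This rate persists up to $T^{1/10}$ constraints and then grows as $m^{1/6}$, at least until $m=T^{1/4}$. We have not optimized the dependence on $\beta$ or the logarithms. It would also be interesting to find the exact rates in fixed dimension and under noise that does not depend on the action.

## Appendix A. Proofs of Main Text

### A.1 Preparatory Lemmas

In Sections A.1 and A.2, hidden constants do not depend on $C_0$. Every monitor has $e\ge\beta T^{-2/5}/4$. For large $C_0$, it follows that $J+1$, $\log_2T+1$ and $\log(mT)+2$ are all at most $L$. Also, $\bar k\lesssim L/\beta$.

#### A.1.1 Concentration

We use two standard facts.

- If $d_1,\dots,d_N$ are martingale differences in a Hilbert space with $\|d_i\|\le b$, then $\mathbb P(\|\sum_id_i\|\ge b\sqrt{2NL})\le2\exp(-L)$ (Pinelis, 1994, Theorem 3.5).
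- If $\mathbb E[\exp(X_i)\mid\text{past}]\le1$ for all $i$, then $\mathbb P(\sum_{i\le N}X_i>L)\le\exp(-L)$, by Markov's inequality.

Fix a monitor and write $\xi_i^a=G_i^a-\nabla g^a(y_i)$. Let $\xi_i^{\rm cut}=\xi_i^a$ at a cut for $a$, and $\xi_i^{\rm cut}=0$ at other steps. For ready $a$, put $\hat h^a=g^a-\hat\ell^a$ and
$$D^a_{i,j}=\hat h^a(y_i)-\hat h^a(y_{i-2^j})\quad(j<J),\qquad D^a_{i,J}=\hat h^a(y_i),$$
using the frozen model of step $i$. For other $a$, put $D^a_{i,j}=0$.

Let $\mu^a_{i,j}$ be the mean of $Z^a_{i,j}$ given the history at the start of step $i$. Let $P_N$ be the sum of $\phi\|\Delta_{i,j}\|$ over the probes made in the first $N$ steps.

**Lemma 4.** *With probability at least $1-\delta$, the following hold for all monitors, all $a,j,N$, and all intervals $I$ of completed steps:*
$$\Big\|\sum_{i\in I}\xi_i^a\Big\|+\Big|\sum_{i\in I}\big(F_i^a-g^a(y_i)-\langle\xi_i^a,y_i\rangle\big)\Big|\lesssim\sqrt{L|I|},\tag{6}$$
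$$\sup_{u\in\mathcal X}\Big|\sum_{i\le N}\langle\xi_i^{\rm cut},y_i-u\rangle\Big|\lesssim\sqrt{LN},\tag{7}$$
$$\sum_{i\in I}D^a_{i,j}\le\sum_{i\in I}\big(Z^a_{i,j}+\lambda_jv_{i,j}\big)+\frac L{\lambda_j},\tag{8}$$
$$\sum_{i\in I}Z^a_{i,j}\le\sum_{i\in I}\Big(\sum_{a'}\pi^{a'}_{i,j}\mu^{a'}_{i,j}+\lambda_jv_{i,j}\Big)+\frac{2L}{\lambda_j},\tag{9}$$
$$P_N\le\frac{2\phi}n\sum_{i\le N}\sum_{j<J}\|\Delta_{i,j}\|+L.\tag{10}$$

*Proof.* Steps begin at stopping times. The point, label, frozen models and distributions $\pi_{i,j}$ of a step are determined before it begins. For the analysis, let an interrupted last step finish, and set all variables of steps that never occur to zero. The first fact then gives (6) and (7).

If $j=J$ or $(i,j)$ is eligible, then $|\lambda_jZ^a_{i,j}|\le1$, and the conditional second moment of $Z^a_{i,j}$ is at most $v_{i,j}$. Since $\exp(x)\le1+x+x^2$ on $[-1,1]$,
$$\mathbb E\big[\exp(\pm\lambda_jZ^a_{i,j})\mid\text{past}\big]\le1\pm\lambda_j\mu^a_{i,j}+\lambda_j^2v_{i,j}.\tag{11}$$
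In these cases $\mu^a_{i,j}\ge D^a_{i,j}$, by Proposition 1 for $j<J$ and with equality for $j=J$.

For an ineligible pair, $Z^a_{i,j}=\mu^a_{i,j}=0$, so (11) still holds. Since $\hat h^a$ is $2$-Lipschitz,
$$D^a_{i,j}\le2\|\Delta_{i,j}\|\le4B2^{-j}\|\Delta_{i,j}\|^2=\lambda_jv_{i,j}.$$
In all cases, then, the second fact applies to $X_i=\lambda_j(D^a_{i,j}-Z^a_{i,j}-\lambda_jv_{i,j})$. This proves (8).

Let $S_i$ be the denominator in (4). Take logarithms in (4), telescope, and use $1/(mT)\le\pi^a_{i,j}\le1$ and $|I|\le T$. We obtain
$$\lambda_j\sum_{i\in I}Z^a_{i,j}\le\sum_{i\in I}\log S_i+\log(mT)+2.$$
By (11), the second fact applies to $X_i=\log S_i-\lambda_j\sum_{a'}\pi^{a'}_{i,j}\mu^{a'}_{i,j}-\lambda_j^2v_{i,j}$. This proves (9).

Inequality (10) follows from the second fact and $\mathbb E\exp(X)\le\exp(2\mathbb EX)$ for $X\in[0,1]$. There are $O(\bar kmLT^2)$ events in total, so a union bound finishes the proof. ∎

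Through the end of Section A.3, we work on this event.

#### A.1.2 Models and Safety

Define $\ell^a_{r,i}$, $\Lambda_i^a$ and $\ell^a$ like their hatted versions, with the same masses but exact values and subgradients. By convexity, $\ell^a_{r,i}\le g^a$. For ready $a$, put $h^a=g^a-\ell^a\ge0$. For other $a$, put $h^a=0$.

Every average in (2) has more than $2\tau$ terms. Hence (6) gives
$$\sup_{\mathcal X}|\hat\ell^a-\ell^a|+\|\nabla\hat\ell^a-\nabla\ell^a\|\lesssim\sqrt L\,\theta.\tag{12}$$
For large $C_0$, this implies $g^a\ge\hat\ell^a-e/2$.

**Lemma 5.** *The run is safe. Moreover, whenever monitor $k$ receives $(y,\mathcal A)$, we have $g^a(y)\ge-4s_k$ for all $a\in\mathcal A$.*

*Proof.* Suppose a monitor accepts $y$ after $i$ steps, and let $a\in\mathcal A$. Then $a$ is ready and $I_J(i)$ lies in the current epoch. Let $\bar h_j$ be the average of $\hat h^a(y_r)$ over $r\in I_j(i)$. We have
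$$\bar h_j-\bar h_{j+1}=\omega_j\sum_{r\in I_j(i)}D^a_{r,j}\quad(j<J),\qquad \bar h_J=\omega_J\sum_{r\in I_J(i)}D^a_{r,J}.$$
Summing and applying (8) gives $\hat h^a(y_i)=\bar h_0\le U_i^a$. The gap and cut conditions both fail, so
$$\hat\ell^a(y)-e/2\le g^a(y)\le\hat\ell^a(y)+e\le-e.\tag{13}$$

Now follow one stage. Its first point is $0$, which is feasible and has $g^a(0)\ge-1=-s_0$. Suppose monitor $k$ accepts $y$. The next point $y'=(1-s_{k+1})z$ is within $e_k$ of $y$.

If $a$ is removed, then (13) gives $g^a(y)\le-s_k$. Hence $g^a\le0$ on the segment from $y$ to $z$, which contains all later points of the form $(1-s_{k'})z$. If $a$ is kept, then (13) gives
$$0\ge g^a(y')\ge-2s_k-\tfrac32e_k\ge-4s_{k+1}.$$
Thus every point given to a monitor, and every point played in line 3, is feasible. Each probe is a convex combination of two such points, so it is feasible too. ∎

#### A.1.3 Movement

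Fix a monitor with $N$ completed steps. For a dyadic interval $D=(l2^j,(l+1)2^j]\subset[1,N]$, put $y(D)=y_{(l+1)2^j}-y_{l2^j}$. For any interval $I$, define
$$V(I)=\sum_{\text{dyadic }D\subset I\cap[1,N]}\|y(D)\|^2,\qquad V=V([1,N]).$$
A given $D$ lies in at most $l$ intervals of length $l$. Therefore
$$\sum_{I:\,|I|=l}V(I)\le lV.\tag{14}$$
Every subinterval of $[1,N]$ is partitioned by its maximal dyadic subintervals, of which there are at most $2L$. Cauchy–Schwarz gives $\|\Delta_{i,j}\|^2\le2LV(I_j(i))$, and so
$$\sum_{i\le N}\sum_{j<J}2^{-j}\|\Delta_{i,j}\|^2\le2L^2V.\tag{15}$$

### A.2 The Cost of One Monitor

Let $N_{\rm gap}$ and $N_{\rm cut}$ count the gap and cut steps. Define
$$H=\sum_{i\le N}\sum_a\pi_i^ah^a(y_i),$$
where $h^a$ is taken from the epoch of step $i$.

**Lemma 6.** $\ eN_{\rm gap}\le LH/\phi+O\big(L^2(\theta N+BV)\big)$.

*Proof.* Proposition 1 and (12) give
$$\mu^a_{r,j}\le h^a(y_r)/\phi+O(\sqrt L\,\theta)$$
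for eligible pairs. The same bound holds for $j=J$ because $\phi\le1$, and in all other cases $\mu^a_{r,j}=0$.

Suppose step $i+1$ is a gap step. Substituting (9) into (3) gives
$$e<2\|y_{i+1}-y_i\|+O(L^2\theta)+\sum_{j=0}^J\omega_j\sum_{r\in I_j(i)}\Big(\frac1\phi\sum_a\pi^a_{r,j}h^a(y_r)+2\lambda_jv_{r,j}\Big).$$
Sum this over the gap steps. All summands are nonnegative, each $r$ lies in at most $2^j$ windows $I_j(i)$, and $\omega_j\le2^{-j}$. The terms containing $h^a$ therefore total at most $(J+1)H/\phi$. By (15),
$$\sum_{r,j}\lambda_jv_{r,j}\le9\theta N+8L^2BV.$$
Finally, $\sum_{i<N}2\|y_{i+1}-y_i\|\le\theta N+V/\theta\le\theta N+BV$. ∎

The first term of the correction (5) recovers the amount $LH/\phi$.

**Lemma 7.** *For every feasible $u$,*
$$Q\sum_{i\le N}\sum_a\langle\nabla\Lambda_i^a-\nabla\Lambda^a_{i-1},y_i-u\rangle\ge LH/\phi-4Qms.$$

*Proof.* The models are affine, so for fixed $a$ the sum over $i$ equals
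$$\sum_{i\le N}(\Lambda_i^a-\Lambda^a_{i-1})(y_i)-\Lambda_N^a(u).$$
We have $\Lambda_N^a(u)\le0$, because $\ell^a_{r,N}(u)\le g^a(u)\le0$.

The linearization at $y_i$ is exact at $y_i$, so $\ell^a_{r,i}(y_i)\ge\ell^a_{r,i-1}(y_i)$ for $r<i$. If $a$ is not ready, this and Lemma 5 give
$$(\Lambda_i^a-\Lambda^a_{i-1})(y_i)\ge M^a_{i,i}\,g^a(y_i)\ge-4sM^a_{i,i}.$$
These terms total at least $-4s$ for each $a$. If $a$ is ready, we instead get
$$(\Lambda_i^a-\Lambda^a_{i-1})(y_i)\ge\gamma\pi_i^a\,(g^a-\Lambda^a_{i-1})(y_i).$$

Let $i_0$ be as in (2), and let $r\le i_0-2\tau$. Then $M^a_{r,i-1}\ge(1-\gamma)^{2\tau}M^a_{r,i_0}\ge M^a_{r,i_0}/2$. Also $[r,i_0]$ contains at least half of $[r,i-1]$, so $g^a-\ell^a_{r,i-1}\ge(g^a-\ell^a_{r,i_0})/2$. The total mass of $a$ is $1$. Dropping nonnegative terms therefore yields
$$g^a-\Lambda^a_{i-1}\ge\frac14\sum_{r\le i_0-2\tau}M^a_{r,i_0}\big(g^a-\ell^a_{r,i_0}\big)\ge\frac{h^a}8.$$
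The claim follows from $Q\gamma/8=L/\phi$. ∎

Later points depend on earlier noise, so we control the noise in the models pathwise.

**Lemma 8.** *Let $E_i^a=\nabla\hat\Lambda_i^a-\nabla\Lambda_i^a$. For every $u\in\mathcal X$,*
$$Q\Big|\sum_{i\le N}\sum_a\langle E_i^a-E^a_{i-1},y_i-u\rangle\Big|\lesssim L^3(\theta N+BV+B).$$

*Proof.* For fixed $a$, summation by parts turns the sum over $i$ into
$$\langle E_N^a,y_N-u\rangle-\sum_{t<N}\langle E_t^a,y_{t+1}-y_t\rangle.\tag{16}$$
Here $E_t^a=\sum_{r\le t}w_{r,t}\sum_{i=r}^t\xi_i^a$, where $w_{r,t}=M^a_{r,t}/(t-r+1)$ is nonincreasing in $t$.

The masses are at most $\gamma$ and sum to at most $1$. By (6),
$$\|E_N^a\|\lesssim\sqrt L\Big(\gamma\sum_{l\le\tau}l^{-1/2}+\tau^{-1/2}\Big)\lesssim\sqrt L\,\theta.$$
By (1), the first term of (16) contributes $O(Qm\sqrt L\,\theta)=O(L^{3/2}B)$ in total.

For the second term, define for $r\le t<N$
$$Y(r,t)=\sum_{t'=r}^t\Big\langle\sum_{i=r}^{t'}\xi_i^a,\ y_{t'+1}-y_{t'}\Big\rangle=\sum_{i=r}^t\langle\xi_i^a,y_{t+1}-y_i\rangle.$$
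For a dyadic $D\subset(r,t+1]$, let $I_D$ be the set of $i\in[r,t]$ for which $D$ is a maximal dyadic subinterval of $(i,t+1]$. The set $I_D$ is a difference of two initial segments of $[r,t]$, and hence an interval. Moreover, $\sum_D|I_D|\le2L(t-r+1)$. By (6) and Cauchy–Schwarz,
$$|Y(r,t)|=\Big|\sum_D\Big\langle\sum_{i\in I_D}\xi_i^a,\ y(D)\Big\rangle\Big|\lesssim L\sqrt{(t-r+1)\,V((r,t+1])}.$$

By Abel summation, index $r$ contributes $\sum_{t=r}^{N-1}(w_{r,t}-w_{r,t+1})Y(r,t)$ to the sum in (16), where $w_{r,N}$ is read as $0$. The coefficients are nonnegative. Those with $2^j\le t-r+1<2^{j+1}$ sum to at most $2^{-j}M^a_{r,r}$. The contribution of $r$ is therefore at most a constant times
$$LM^a_{r,r}\sum_{j\le\log_2T}\sqrt{2^{-j}\,V((r,r+2^{j+1}])}$$
in absolute value. Sum over $a$ using $\sum_aM^a_{r,r}\le2\gamma$, and then over $r$ using Cauchy–Schwarz and (14). The result is $O(\gamma L^2\sqrt{NV})$.

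Finally, $Q\gamma\le8L\sqrt n$ by (1), and $\sqrt{nNV}\le\theta N+BV$. ∎

**Proposition 9.** *For large $C_0$, there is $C_1$ depending only on $C_0$ such that, whenever $u\in\mathcal X$ satisfies $\max_ag^a(u)\le-4e$,*
$$\sum_{i\le N}\langle q_i,y_i-u\rangle\ge\frac{eN}4+P_N+\frac1{C_0L\kappa}\sum_{i\le N}\|q_i\|^2-\frac{C_1L^4B}\beta.$$

*Proof.* Lemmas 6–8 show that the first term of (5) contributes at least
$$eN_{\rm gap}-4Qms-O\big(L^3(\theta N+BV+B)\big).$$
For the second term, use $2\langle y-y',y-u\rangle=\|y-y'\|^2+\|y-u\|^2-\|y'-u\|^2$ and telescope at each scale. Its contribution is at least $\kappa(V-L)/2$.

At a cut for $a$, we have $g^a(y_i)\ge-5e/2$, so $\langle\nabla g^a(y_i),y_i-u\rangle\ge e$. By (7), the third term contributes at least $eN_{\rm cut}-O(\theta N+LB)$.

Each constraint causes at most $6\tau$ enrollment steps: $4\tau$ to reach mass $1$, and at most $2\tau$ more before the next epoch. Warm-up steps occur only in the first half of an epoch. Hence
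$$N_{\rm gap}+N_{\rm cut}\ge N/2-7m\tau.$$

By (10), Cauchy–Schwarz, (15) and (1),
$$P_N\lesssim L+\frac{L\phi}n\sqrt{\tau NV}\le L+L\sqrt{nNV}\le L(B+\theta N+BV).$$

The definition of the models gives
$$\|\nabla\hat\Lambda_i^a-\nabla\hat\Lambda^a_{i-1}\|\le\sum_{r\le i}\frac{2M^a_{r,r}}{i-r+1}.$$
So the first term of (5) has norm at most $4Q\gamma L\lesssim L^2\sqrt n$. Consequently $\sum_i\|q_i\|^2\lesssim L^4nN+\kappa^2LV$, and
$$\frac1{C_0L\kappa}\sum_i\|q_i\|^2\lesssim\theta N+L^3BV.$$

Combining these bounds, for a constant $C$ independent of $C_0$,
$$\begin{aligned}
&\sum_i\langle q_i,y_i-u\rangle-P_N-\frac{\sum_i\|q_i\|^2}{C_0L\kappa}\\
&\qquad\ge\Big(\frac e2-CL^3\theta\Big)N+\Big(\frac\kappa2-CL^3B\Big)V-\Big(CL^3B+\frac{\kappa L}2+7em\tau+4Qms\Big).
\end{aligned}$$
For $C_0\ge4C$, the coefficient of $N$ is at least $e/4$ and that of $V$ is nonnegative. By (1), $m\tau\le m\tau/\phi\le B/\theta$. Also $e/\theta\le2C_0L^3$ and $s=4e/\beta$. The last bracket is thus at most $C_1L^4B/\beta$. ∎

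### A.3 Proof of Theorem 2

We now fix $C_0$ and absorb it into the constants. If $s_\star\ge1$, playing $0$ is safe and has regret at most $T\le s_\star T$. Assume $s_\star<1$. Safety is Lemma 5.

Let $u$ be feasible and put $u_k=(1-s_k)u$. Convexity gives $g^a(u_k)\le-\beta s_k=-4e_k$. If monitor $k$ takes step $i$ in a stage, then
$$\langle q,z-u\rangle=\langle q_i,y_i-u_k\rangle.$$
A stage has at most $L$ rounds. An interrupted last stage therefore costs at most $L$, and $\sum\|c\|^2\le LT$ over the completed stages. Nonexpansiveness of the projection gives the usual inequality
$$\sum_{\rm stages}\langle c+Wq,z-u\rangle\le\frac1{2\eta}+\eta LT+\eta W^2\sum_{\rm stages}\|q\|^2.$$

Let monitor $k$ have $N_k$ completed steps, and write $P^{(k)}$ for its value of $P_{N_k}$. We have $\eta W\le1/(C_0L\kappa_k)$. Proposition 9, applied with $u_k$, therefore yields
$$\sum_{\rm stages}\langle c,z-u\rangle\le\frac1{2\eta}+\eta LT+W\sum_k\Big(\frac{C_1L^4B_k}\beta-\frac{e_kN_k}4-P^{(k)}\Big).$$

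In each round, $f_t(x_t)-f_t(u)\le\langle c_t,z-u\rangle+\|x_t-z\|$, where $z$ is the iterate of the current stage. Over completed stages,
$$\sum_t\|x_t-z\|\le s_\star T+\sum_k\big(Ls_kN_k+P^{(k)}\big).$$
Since $We_k/4=Ls_k$ and $W\ge1$, the negative terms above absorb this last sum. Also $\eta LT\le T/\kappa_{\bar k-1}\le e_{\bar k-1}T\le s_\star T$. Hence
$$\mathrm{Reg}_T\lesssim s_\star T+\frac{L^6}{\beta^3}\max_kB_k.$$

For every monitor, $1/\theta\lesssim L^3/(\beta s_\star)$. By the definitions of $B$ and $s_\star$,
$$B_k\lesssim\Big(\frac{L^3}\beta\Big)^{3/2}\Big(s_\star^{-3/2}+m^{2/5}s_\star^{-7/5}+\frac m{s_\star}\Big)\le\Big(\frac{L^3}\beta\Big)^{3/2}s_\star T.$$
Thus $\mathrm{Reg}_T\lesssim L^{11}\beta^{-5}s_\star T$, as claimed. ∎

### A.4 Proof of Theorem 3

Notation in this section is local, and $T$ is sufficiently large.

#### A.4.1 The Instances

We treat two choices of parameters together.

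- **Case I:** $K=\lceil T^{1/5}\rceil$, $b=1$, and $\phi=K^{-1/2}$.
- **Case II:** $K=\lceil(m^2T)^{1/6}\rceil$, $b=0$, and $\phi=1/(8\lceil K/m\rceil)$.

In Case II we have $K\ge m$, so $\phi\ge m/(16K)$. In both cases $T^{1/6}\le K\le2T^{1/4}$. Put
$$A=K^{-1/2},\qquad \tau=\lfloor T/K\rfloor,\qquad \varepsilon=\frac1{20\sqrt\tau},\qquad \rho=\frac{\varepsilon\phi}4.$$
Then $\phi\le1/8$ and $b\phi\le A$. Also $\varepsilon K/\phi\lesssim K^{-1/2}$, which tends to $0$.

The domain consists of the points $x=(h,z_1,\dots,z_{K+1})$ with $h\in[-1,0]$, $z_j\in\mathbb R^K$ and $\|z_j\|\le A$. Its diameter is at most $3$, and its dimension is $O(\sqrt T)$.

Draw $v_1,\dots,v_{K+1}$ independently and uniformly from $\{\pm K^{-1/2}\}^K$. Define
$$\alpha_j(x)=\langle v_j,z_j\rangle/A\in[-1,1],\qquad \psi_j=\varepsilon\big(\alpha_j-1+\phi(1-b\alpha_{j+1})\big)\quad(j\in[K]).$$
Let $\chi(r)$ equal $0$ for $r\le0$, $r^2/(2\rho)$ for $0\le r\le\rho$, and $r-\rho/2$ for $r\ge\rho$. The *base instance* has constraints
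$$g^a(x)=h-\frac\varepsilon8+\sum_{j\in[K]:\ j\equiv a\ (\mathrm{mod}\ m)}\chi(\psi_j(x)).$$
*Alternative $j$* replaces $\psi_j$ by $\psi_j+\varepsilon/4$ and changes nothing else.

All these constraints are convex. The affine map $(\psi_j)_{j\in[K]}$ is $2\varepsilon\sqrt K$-Lipschitz. Hence each constraint is $(16\varepsilon K/\phi)$-smooth, and any partial sum of the terms $\chi(\psi_j)$ has gradient norm at most $2\varepsilon K$. Both quantities are at most $1$ for large $T$. Since $\phi\le1/8$, every instance satisfies
$$\alpha_j(x)<1/2\quad\Longrightarrow\quad\text{term $j$ and its gradient vanish at }x.\tag{17}$$
In particular, $x^\circ=(-1,0,\dots,0)$ has $g^a(x^\circ)\le-1$.

**Losses.** Divide the first $K\tau$ rounds into $K$ phases of length $\tau$. In phase $j$ the loss is $-h-\langle v_j,z_j\rangle$. Any remaining rounds have zero loss.

The point $u=(0,Av_1,\dots,Av_{K+1})$ is feasible for the base instance. Indeed, $\psi_j(u)=0$ in Case I. In Case II, the terms of each constraint sum to at most $\lceil K/m\rceil\varepsilon\phi=\varepsilon/8$. The regret of a play in phase $j$ against $u$ is
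$$-h+A(1-\alpha_j)\ge0.\tag{18}$$

**Feedback.** Let $j(x)$ be the largest $j\in[K]$ with $\alpha_j(x)\ge1/2$. If there is none, all feedback is exact. Otherwise put $j=j(x)$. Feedback is exact for every constraint except the one, $g^a$, that contains term $j$.

Let $p\in[0,1]$ be the derivative of $\chi$ at the argument of term $j$. Draw independent signs $\sigma,\sigma_0,\sigma_1,\dots,\sigma_K$ with means
$$\mathbb E\sigma=\frac{g^a(x)}3,\qquad \mathbb E\sigma_0=\frac{p\varepsilon}A,\qquad \mathbb E\sigma_r=-\frac{p\varepsilon b\phi}A\sqrt K\,(v_{j+1})_r\quad(r\in[K]).$$
Return $F^a=3\sigma$. For $G^a$, return the exact gradient of $g^a$ with term $j$ omitted, plus $\sigma_0v_j$ in block $j$ and $(\sigma_1,\dots,\sigma_K)/\sqrt K$ in block $j+1$.

This feedback is unbiased, with $|F^a|\le3$ and $\|G^a\|\le4$. Replace $x$ by $(x-x^\circ)/3$, divide the constraints by $12$, and divide the losses by $6$. This gives an instance of Section 3.2 with $\beta=1/12$ and $1$-smooth constraints. We continue in the original scale.

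All sign means lie in $[-1/2,1/2]$, with $\mathbb E\sigma_0\in[0,\varepsilon\sqrt K]$ and $|\mathbb E\sigma_r|\le\varepsilon$ for $r\in[K]$. For two signs with means $\mu,\mu'\in[-1/2,1/2]$, the chi-squared divergence is at most $2(\mu-\mu')^2$. Hence two product laws $\mathbb P,\mathbb Q$ of such signs, with mean vectors $\boldsymbol\mu,\boldsymbol\mu'$, satisfy
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\log\mathbb E_{\mathbb Q}\Big[\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2\Big]\le2\|\boldsymbol\mu-\boldsymbol\mu'\|^2.\tag{19}$$

#### A.4.2 Future Directions Remain Hidden

A play in phase $j$ is an *early hit on $l$* if $l>j$ and $\alpha_l\ge1/2$.

**Lemma 10.** *On the base instance with random directions, an early hit occurs with probability at most $1/10$.*

*Proof.* Fix $l\in\{2,\dots,K+1\}$. Compare the real experiment $\mathbb P$ with an experiment $\mathbb Q$ that draws the same directions, but computes feedback with $v_l$ replaced by $0$.

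Under $\mathbb Q$, the plays in the first $l-1$ phases are independent of $v_l$. By Hoeffding's inequality, an early hit on $l$ has $\mathbb Q$-probability at most $T\exp(-K/8)$.

Stop both experiments at the first early hit on any index, before its feedback, or at the end of phase $l-1$. By (17), their feedback laws agree before phase $l-1$. During that phase they differ only in the sign means, whose squared distance is at most $\varepsilon^2(1+2K)\le3K\varepsilon^2$. Applying (19) successively, the stopped likelihood ratio has second moment at most $\exp(6K\tau\varepsilon^2)=\exp(0.015K)$.

By Cauchy–Schwarz, the $\mathbb P$-probability that the first early hit is a hit on $l$ is at most
$$\sqrt{T\exp(-K/8+0.015K)}\le\sqrt T\exp(-K/20).$$
Sum over $l$ and use $K\ge T^{1/6}$. ∎

#### A.4.3 The Cost of Safety in Each Phase

Call a play in phase $j$ *costly* if $1-\alpha_j>\phi/4$. Call it *bold* if it is not costly and $h>-\varepsilon/8$.

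Consider a play in phase $j$ that is neither costly nor an early hit. It has $\psi_j\ge\varepsilon(-\phi/4+\phi/2)=\rho$. Thus $p=1$ in both the base instance and alternative $j$, and the two gradient laws agree. If the play is also bold, it is infeasible for alternative $j$, because there the relevant constraint is at least $h-\varepsilon/8+\varepsilon/4>0$.

Fix the directions and the index $j$. Stop at the end of phase $j$, or just before the feedback to the first play that is one of the following:

- an early hit;
- a bold play in phase $j$;
- a costly play that brings the number of costly plays in phase $j$ above $\tau/K$.

Let $\mathcal E_j$ be the event that we stop at a bold play in phase $j$ that is not an early hit. Safety implies that $\mathcal E_j$ has probability at most $1/10$ under alternative $j$.

By (17), the stopped base and alternative experiments agree before phase $j$. In phase $j$, the means of $\sigma$ differ by at most $\varepsilon/12$. The other means differ only at costly plays, by squared distance at most $2K\varepsilon^2$. By the chain rule and (19), the KL divergence between the stopped experiments is at most
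$$2\Big(\frac{\tau\varepsilon^2}{144}+\frac\tau K\cdot2K\varepsilon^2\Big)\le5\tau\varepsilon^2=\frac1{80}.$$
Pinsker's inequality gives $\mathbb P(\mathcal E_j)\le1/10+1/\sqrt{160}\le1/5$ on the base instance.

By Markov's inequality and Lemma 10, with probability at least $1-2/5-1/10=1/2$, there is no early hit and at least $K/2$ of the events $\mathcal E_j$ fail. In each of these phases, either no play is bold or more than $\tau/K$ plays are costly. By (18), such a phase has regret at least
$$\min\Big\{\frac{\tau\varepsilon}8,\ \frac\tau K\cdot\frac{A\phi}4\Big\}.$$
All other rounds have nonnegative regret against $u$, so
$$\mathrm{Reg}_T\gtrsim\min\big\{\sqrt{KT},\ T\phi K^{-3/2}\big\}.$$
Both terms are of order $T^{3/5}$ in Case I, and of order $m^{1/6}T^{7/12}$ in Case II. Choose the case with the larger bound. By averaging, some fixed choice of directions gives this regret with probability at least $1/2$. ∎
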